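# EXISTENCE FOR NONCONVEX SCALAR OPTIMAL CONTROL PROBLEMS ON TIME SCALES: CONVEXITY AT REST AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

Abstract. *We study feasible optimal control problems on a compact time scale $\mathbb T$ with a scalar state, dynamics of linear growth, a terminal constraint and a cost that is quadratically coercive in the control. We prove an existence criterion that weakens the convexity hypothesis of Zhan, Wei, Li and Xu. For autonomous real-analytic data, it shows that convexity at the single velocity zero gives existence on every such time scale, including Cantor sets of positive measure. For Lagrangians $g(y)+h(y^\Delta)$ with $h$ lower semicontinuous and quadratically coercive, we determine exactly how much convexity is needed. All feasible fixed-endpoint problems with analytic $g\ge0$ are solvable if and only if $\mathbb T$ is Lebesgue null or $h^{**}(0)=h(0)$. For $C^\infty$ potentials the answer is the same when the boundary of $\mathbb T$ is null. Otherwise $h$ must be convex.*

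**Keywords:** Time scales, Nonconvex optimal control, Calculus of variations, Relaxed solutions, Subanalytic functions

## 1. Introduction

Many controlled processes run continuously during some periods and advance by steps during others. A plant, for instance, may produce all day and settle its orders overnight. Hilger's calculus on time scales [1, 2] describes such a process by one equation, and variational problems in this setting go back to Bohner [3]. Set-up charges and economies of scale make the costs of such processes nonconvex. It is therefore natural to ask how much convexity the existence of an optimal control requires.

Zhan, Wei, Li and Xu [4, Theorem 4.1] proved existence for the scalar system
$$y^\Delta+p(t)y^\sigma=f(t,y)+m(t)u \tag{1}$$
with a terminal constraint, a compact convex control set and a cost convex in $u$. Further existence theorems on time scales are due to Peng, Xiang and Jiang [5], Santos and Silva [6], Carlson [7], and Bourdin and Trélat [8]. They reach more general systems, but they also assume convexity.

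More is known on a real interval. Fusco, Marcellini and Ornelas [9] showed, under mild assumptions on $g$, that $\int (g(y)+h(y'))\,dt$ has a minimizer if $h$ agrees with its convex envelope at zero. More general autonomous problems are treated in [10, 11, 12]. Another line of work replaces convexity by monotonicity or sign conditions in the state [13, 14, 15, 16].

These results can be applied on each interval contained in a time scale $\mathbb T$. However, $\mathbb T$ may have positive Lebesgue measure and contain no interval. Time cannot then be reparametrized, and a modification of a trajectory changes the cost at infinitely many jumps. This is the main case addressed here.

Let $\mathbb T$ be a compact time scale with $a=\min\mathbb T<b=\max\mathbb T$. Consider the system with scalar state
$$y^\Delta(t)=F(t,y(t),u(t)),\qquad u(t)\in U,\qquad \Delta\text{-a.e. }t\in[a,b)_{\mathbb T}, \tag{2}$$
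the constraints
$$y(a)=y_0,\qquad y(b)\in S, \tag{3}$$
and the cost
$$J(y,u)=\int_{[a,b)_{\mathbb T}}l(t,y(t),u(t))\,\Delta t .$$
A pair $(y,u)$ is *admissible* if $y$ is absolutely continuous, $u$ is $\Delta$-measurable, and (2) and (3) hold.

**Problem (P).** Minimize $J$ over all admissible pairs.

Under the growth, semicontinuity and feasibility assumptions [HF] and [HL] of Section 3, we prove three results.

- Theorem 4.1 is an existence criterion that contains [4, Theorem 4.1]. In particular, it allows nonconvexity wherever a minimized cost is monotone in the state after an exact $\Delta$-derivative has been subtracted.
- Theorem 4.2 verifies the criterion for continuous subanalytic data. In the autonomous case, convexity at velocity zero suffices on every $\mathbb T$. In the nonautonomous case, convexity along countably many analytic arcs suffices.
- Theorem 4.3 gives necessary and sufficient conditions for Lagrangians $g(y)+h(y^\Delta)$. The condition at zero cannot be dropped if $\mathbb T$ has positive measure. Analytic data cannot be replaced by $C^\infty$ data if $\partial\mathbb T$ has positive measure.

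Several ingredients are known. It is elementary that no convexity is needed at right-scattered points. The time change in Lemma 3.4 follows the idea of [11, 12]. One-sided comparison with a relaxed minimizer is classical on intervals; see [15, 16]. Subtracting an exact derivative is Carathéodory's device, used on time scales in [17]. The new steps are Lemma 3.3, which replaces a trajectory across infinitely many gaps, Lemma 4.1, which gives monotonicity uniformly in the graininess, and the nonexistence results in Lemmas 4.3 and 4.4.

## 2. Preliminaries

We write $\sigma$ for the forward jump, $\mu(t)=\sigma(t)-t$, and $A_{\mathbb T}=A\cap\mathbb T$. The sets of right-dense and right-scattered points of $[a,b)_{\mathbb T}$ are RD and RS. The intervals $(r,\sigma(r))$, $r\in\mathrm{RS}$, are the *gaps*. The boundary $\partial\mathbb T$ is taken in $\mathbb R$. Both $|A|$ and "a.e." refer to Lebesgue measure, while "$\Delta$-a.e." refers to the $\Delta$-measure. By [18],
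$$\int_A\varphi\,\Delta t=\int_A\varphi\,dt+\sum_{r\in A\cap \mathrm{RS}}\mu(r)\varphi(r).$$
A $\Delta$-integral with no indicated domain is over $[a,b)_{\mathbb T}$. We denote by $\omega(s,t)$ the measure of the part of $\mathbb R\setminus\mathbb T$ between $s$ and $t$.

A trajectory $y$ is identified with its extension that is affine on each gap. It is absolutely continuous on $\mathbb T$ exactly when the extension is so on $[a,b]$, and then $y^\Delta=y'$ a.e. on $\mathbb T$ [19]. For such functions, $(xy)^\Delta=x^\Delta y+x^\sigma y^\Delta$.

Let $I$ be an open interval and $Q\in C^1(I\times\mathbb R)$. For $t,\sigma(t)\in I$ put
$$DQ(t,y,v)=\int_0^1(Q_t+vQ_y)\big(t+s\mu(t),\,y+s\mu(t)v\big)\,ds .$$
This is affine in $v$ when $\mu(t)=0$. The chain rule for the extension of $y$ gives, for $c<d$ in $I_{\mathbb T}$,
$$\int_{[c,d)_{\mathbb T}}DQ(t,y,y^\Delta)\,\Delta t=Q(d,y(d))-Q(c,y(c)). \tag{4}$$

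**Lemma 2.1.** [20] *If $y$ is locally absolutely continuous on an interval and $|N|=0$, then $y'=0$ a.e. on $y^{-1}(N)$.*

The closed convex envelope of $h$ is denoted by $h^{**}$.

**Lemma 2.2.** (See [21, Corollary 3.47].) *Let $h:\mathbb R\to(-\infty,\infty]$ be lower semicontinuous and superlinear. If $h^{**}(v)<h(v)$, then some affine minorant of $h$ agrees with $h$ at two points $v_1<v<v_2$. It agrees with $h^{**}$ on $[v_1,v_2]$.*

**Lemma 2.3.** [22] ***(Young measures)*** *Let $u_n$ be bounded in $L^2_{\mathbb T}$ with values in a closed set $U$, and let $y_n\to y$ uniformly. There are a subsequence and a measurable family $(\nu_t)$ of probability measures on $U$ such that*
$$\int\!\!\int_U\varphi(t,y(t),u)\,d\nu_t(u)\,\Delta t\le\liminf_n\int\varphi(t,y_n,u_n)\,\Delta t$$
*for every jointly measurable $\varphi$, lower semicontinuous in $(y,u)$, for which the negative parts of $\varphi(t,y_n,u_n)$ are uniformly integrable.*

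We also use Aumann's measurable selection theorem [23, Theorem III.22] and Lyapunov's theorem in the following form [24, Chapter 16]. Let $f_1,f_2$ be Lebesgue integrable vector functions and let $\pi_1,\pi_2\ge0$ be measurable with sum one. Then there is a measurable index $i(t)\in\{1,2\}$ with $\int f_{i(t)}(t)\,dt=\int(\pi_1f_1+\pi_2f_2)\,dt$.

Finally, *definable* means globally subanalytic. We need the following facts [25].

- Semialgebraic sets, bounded subanalytic sets, and restrictions to a compact box of functions analytic near that box are definable. Definability is preserved by Boolean operations and projections.
- A countable definable set is finite. A definable family of nonempty sets has a definable selection.
- Given finitely many definable sets and maps, there is a finite cylindrical decomposition into analytic cells, compatible with the sets, such that the maps are analytic on each cell in their domains.

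In the plane, a cell that is not open is a point, a vertical interval, or the graph of an analytic function on an open interval.

## 3. Existence and Replacement of Relaxed Solutions for a Control System

The following assumptions hold throughout this section.

**[HF]** $U$ is a nonempty closed subset of a Euclidean space. The function $F$ is $\Delta$-measurable in $t$ and continuous in $(y,u)$, and
$$|F(t,y,u)|\le k_1(t)(1+|y|)+k_2(t)|u|$$
with nonnegative $k_1\in L^1_{\mathbb T}$ and $k_2\in L^2_{\mathbb T}$.

**[HL]** The function $l$ has values in $(-\infty,\infty]$, is jointly measurable, and is lower semicontinuous in $(y,u)$. There are $l_0\in L^1_{\mathbb T}$ and $\lambda>0$ with $l\ge l_0(t)+\lambda|u|^2$. The set $S$ is closed, and some admissible pair has finite cost.

Define
$$L(t,y,v)=\inf\{l(t,y,u):u\in U,\ F(t,y,u)=v\}.$$
By the growth conditions, the infimum is attained when finite, and $L(t,y,\cdot)$ is lower semicontinuous and superlinear. Let $L^{**}$ be its envelope in $v$. We say that $L$ is *convex at* $(t,y,v)$ if $L^{**}=L$ there, the value $+\infty$ being allowed. *Convexity at rest* means convexity at $v=0$ for every $y$.

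**Definition 3.1.** *A relaxed pair $(y,\nu)$ consists of an absolutely continuous $y$ satisfying (3) and a measurable family of probability measures $\nu_t$ on $U$. We require that $\nu_r$ be a Dirac mass for each $r\in\mathrm{RS}$, and that*
$$y^\Delta(t)=\int_UF(t,y(t),u)\,d\nu_t\quad\Delta\text{-a.e.},\qquad \bar l(t):=\int_Ul(t,y(t),u)\,d\nu_t\in L^1_{\mathbb T}.$$

**Lemma 3.1.** ***(Relaxed existence)*** *There is a relaxed pair with $\int\bar l\,\Delta t\le\inf J$.*

**Proof:** Let $(y_n,u_n)$ be a minimizing sequence. By [HL], $u_n$ is bounded in $L^2_{\mathbb T}$. Hence
$$|y_n(t)|\le R_n(t):=C+\int_{[a,t)_{\mathbb T}}k_1|y_n|\,\Delta s .$$
Extend $k_1$ to each gap by its value at the left endpoint. Since $R_n$ is nondecreasing, $R_n'\le k_1R_n$ a.e. on $[a,b]$. Thus the $y_n$ are uniformly bounded.

By [HF] and Hölder's inequality, the functions $F(t,y_n,u_n)$ are uniformly integrable, so the $y_n$ are equicontinuous. Also $u_n(r)$ is bounded for each $r$ in the countable set RS. Pass to a subsequence such that $y_n\to y$ uniformly and each $u_n(r)$ converges to some $u(r)$. Then $y$ satisfies (3).

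Apply Lemma 2.3. The integrand $\mathbf 1_{\{r\}}(t)|u-u(r)|$ shows that $\nu_r$ is a Dirac mass. The integrands $\pm\mathbf 1_{[a,s)}(t)F$ give the equation, and $l$ gives the cost bound. ∎

Fix such a pair $(y,\nu)$ for the rest of the section.

**Definition 3.2.** *An interval $[c,d]$ with $c<d$ in $\mathbb T$ is replaceable if (2) has a solution $(z,w)$ on $[c,d]_{\mathbb T}$ such that $z(c)=y(c)$, $z(d)=y(d)$, $|z|\le\max|y|+1$, and*
$$\int_{[c,d)_{\mathbb T}}l(t,z,w)\,\Delta t\le\int_{[c,d)_{\mathbb T}}\bar l\,\Delta t .$$

**Lemma 3.2.** ***(Gluing)*** *Suppose that for a.e. $t\in\mathbb T$, either $L$ is convex at $(t,y(t),y'(t))$ or $t$ is the left endpoint of arbitrarily short replaceable intervals. Then Problem (P) has a solution.*

**Proof:** By Vitali's covering theorem, countably many disjoint replaceable intervals $[c_i,d_i]$ cover almost all points of the second kind. Let $A=[a,b)_{\mathbb T}\setminus\bigcup_i[c_i,d_i)$. For $\Delta$-a.e. $t\in A$ there is $u\in U$ with
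$$F(t,y(t),u)=y^\Delta(t),\qquad l(t,y(t),u)\le\bar l(t).$$
On RS this holds because $\nu_t$ is a Dirac mass. At almost every other point of $A$, Jensen's inequality gives $L=L^{**}\le\bar l(t)$ at $(t,y(t),y'(t))$. Select such a $u$ measurably.

Let $(y^*,u^*)$ equal $(y,u)$ on $A$ and the replacing pair on each $[c_i,d_i)_{\mathbb T}$, and put $y^*(b)=y(b)$. Then $y^*$ is bounded and $J(y^*,u^*)\le\int\bar l\,\Delta t$. Consequently $u^*\in L^2_{\mathbb T}$ and $\varphi=F(t,y^*,u^*)\in L^1_{\mathbb T}$.

The function $\varphi-y^\Delta$ vanishes $\Delta$-a.e. on $A$ and has integral zero on each $[c_i,d_i)_{\mathbb T}$. Therefore
$$y^*(t)=y_0+\int_{[a,t)_{\mathbb T}}\varphi\,\Delta s$$
on $A$, at $b$ and at every $c_i$. The equations of the replacing pairs extend this identity to all of $\mathbb T$. So $(y^*,u^*)$ is admissible, and it is optimal by Lemma 3.1. ∎

We give two ways of producing replaceable intervals. The first works in the presence of arbitrary gaps.

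**Definition 3.3.** *Let $I$, $B$ and $(v^-,v^+)$ be bounded open intervals, and put $I_*=\{t\in[a,b)_{\mathbb T}:t,\sigma(t)\in I\}$. We call $I\times B\times(v^-,v^+)$ a monotone box if there are $Q\in C^1(I\times\mathbb R)$ and maps $u^\pm:I_*\times B\to U$, $\Delta$-measurable in the first variable and continuous in the second, with the following properties.*

*(M1) Both $u^-(t,x)$ and $u^+(t,x)$ minimize $u\mapsto l(t,x,u)-DQ(t,x,F(t,x,u))$ on $U$, with finite minimum $W(t,x)$.*

*(M2) The functions $W(t,\cdot)$, $t\in I_*$, are all nondecreasing or all nonincreasing on $B$.*

*(M3) The functions $F^\pm(t,x)=F(t,x,u^\pm(t,x))$ are bounded. For $t\in\mathrm{RD}$ they satisfy $F^-\le v^-$ and $F^+\ge v^+$.*

The definition involves only the data of the problem. At right-scattered points, $u^-$ and $u^+$ may coincide.

**Lemma 3.3.** ***(Replacement across gaps)*** *Almost every $t\in\mathbb T$ for which $(t,y(t),y'(t))$ lies in a monotone box is the left endpoint of arbitrarily short replaceable intervals.*

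**Proof:** The union of all monotone boxes is a union of countably many of them, so we may fix one box. After changing the sign of the state if necessary, $W(t,\cdot)$ is nondecreasing. Let $M$ bound $|F^\pm|$ and $|v^\pm|$.

Let $A_n$ be the set of $t\in I_{\mathbb T}$ such that $y(t)\in B$ and, for all $s\in[a,b]$ with $0<|s-t|\le1/n$,
$$v^-+\frac1n\le\frac{y(s)-y(t)}{s-t}\le v^+-\frac1n,\qquad 2M\omega(s,t)\le\frac{|s-t|}{n}. \tag{5}$$
By differentiability of $y$ and the Lebesgue density theorem, almost every point under consideration belongs to some $A_n$. All but countably many points of $A_n$ are limits of points of $A_n$ from the right. It is therefore enough to fix $c\in A_n$ and replace $[c,d]$ for every $d\in A_n$ with $d-c>0$ sufficiently small.

We take $d-c\le\min(1/n,1/M)$ so small that $B$ contains $y([c,d])$ and all points within $M(d-c)$ of $y(c)$. Let $X$ be the compact convex set of $M$-Lipschitz functions $\zeta$ on $[c,d]_{\mathbb T}$ with $\zeta(c)=y(c)$. For $(\zeta,s)\in X\times[c,d]$ define
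$$V_{\zeta,s}(t)=\begin{cases}F^+(t,\zeta(t)),&t\in\mathrm{RD},\ t\ge s,\\ F^-(t,\zeta(t)),&\text{otherwise.}\end{cases}$$
Use (M3), and (5) at the points $c$ and $d$. For $t\in[c,d]_{\mathbb T}$ this gives
$$\int_{[c,t)_{\mathbb T}}V_{\zeta,s}\,\Delta\tau\le v^-(t-c)+2M\omega(c,t)\le y(t)-y(c)\qquad(t\le s), \tag{6}$$
$$\int_{[t,d)_{\mathbb T}}V_{\zeta,s}\,\Delta\tau\ge v^+(d-t)-2M\omega(t,d)\ge y(d)-y(t)\qquad(t\ge s). \tag{7}$$
Put
$$e(\zeta,s)=y(c)+\int_{[c,d)_{\mathbb T}}V_{\zeta,s}\,\Delta\tau-y(d).$$
Then $e(\zeta,d)\le0\le e(\zeta,c)$ by (6) and (7). Let $\Pi$ be the projection of $\mathbb R$ onto $[c,d]$. The map
$$(\zeta,s)\mapsto\Big(y(c)+\int_{[c,\cdot)_{\mathbb T}}V_{\zeta,s}\,\Delta\tau,\ \ \Pi\big(s+e(\zeta,s)\big)\Big)$$
sends $X\times[c,d]$ into itself. It is continuous by dominated convergence, since the switch at $s$ affects only RD, where the $\Delta$-measure has no atoms. Schauder's theorem gives a fixed point $(z,s)$.

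If $c<s<d$, then $e(z,s)=0$. If $s=d$, the fixed point equation gives $e(z,d)\ge0$, so again $e(z,s)=0$. The case $s=c$ is symmetric. Hence $z(d)=y(d)$, and (6) and (7) show that $z\le y$ on $[c,d]_{\mathbb T}$.

Let $w(t)=u^\pm(t,z(t))$, with the sign used in $V_{z,s}$. Then $(z,w)$ solves (2), and $\Delta$-a.e.
$$l(t,z,w)-DQ(t,z,z^\Delta)=W(t,z)\le W(t,y)\le\bar l-DQ(t,y,y^\Delta).$$
For the last inequality, integrate the minimized expression in (M1) against $\nu_t$. Here we use that $DQ$ is affine in $v$ on RD and that $\nu_t$ is a Dirac mass on RS. By (4), the two $DQ$ terms have the same integral over $[c,d)_{\mathbb T}$. Thus $[c,d]$ is replaceable. ∎

**Lemma 3.4.** ***(Replacement on a real interval)*** *Suppose that $[c,d]\subset\mathbb T$, that $F$ and $l$ do not depend on $t\in[c,d)$, and that $L$ is convex at rest there. Then $[c,d]$ is replaceable.*

**Proof:** We omit $t$ from the data and add a constant so that $l\ge0$. For a.e. $t$ there are controls $u_1,u_2$ and weights $\theta_1,\theta_2>0$ with sum one such that $v_i=F(y,u_i)$ and $l_i=l(y,u_i)$ satisfy
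$$\textstyle\sum\theta_iv_i=y',\qquad\sum\theta_il_i\le\bar l .$$
This follows from Lemma 2.2 and Jensen's inequality, with $u_1=u_2$ at points of convexity. In particular $v_1=v_2=0$ when $y'=0$.

When $y'\ne0$ we can arrange that $v_i/y'\ge0$. Indeed, if $v_1<0<v_2$, then $L^{**}(y,\cdot)$ is affine on $[v_1,v_2]$ and equals $L$ at $0$. So the velocity of the wrong sign can be replaced by $0$, with new weights. Make these choices measurably, and define $s_i,\pi_i,\rho$ as follows.

- If $y'=0$, put $s_i=1$, $\pi_i=\theta_i$ and $\rho=0$.
- If $v_1v_2\neq0$, put $s_i=y'/v_i$, $\pi_i=\theta_i/s_i$ and $\rho=0$.
- If $y'\ne0$ and one velocity vanishes, label it $v_1$. Put $\rho=\theta_1$, $s_1=s_2=\theta_2$ and $\pi_1=\pi_2=1/2$. Then redefine $(u_1,v_1,l_1)$ to be $(u_2,v_2,l_2)$.

In every case $s_i>0$, $s_iv_i=y'$ and $\pi_1+\pi_2=1$. Moreover, with $0\cdot\infty=0$,
$$\textstyle\sum\pi_is_i=1-\rho,\qquad\sum\pi_is_il_i+\rho L(y,0)\le\bar l .$$
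Partition $[c,d]$, up to a null set, into countably many measurable sets on which $s_i$ and $l_i$ are bounded. Apply Lyapunov's theorem on each. With $R=\int_c^d\rho\,dt$, we obtain a measurable index $i=i(t)$ such that
$$\int_c^ds_i\,dt=d-c-R,\qquad\int_c^ds_il_i\,dt+\int_c^d\rho L(y,0)\,dt\le\int_c^d\bar l\,dt .$$

The function $\tau(t)=c+\int_c^ts_i$ has positive derivative a.e., so its inverse is absolutely continuous. The pair $(y\circ\tau^{-1},u_i\circ\tau^{-1})$ solves (2) on $[c,d-R]$, joins $y(c)$ to $y(d)$, and has cost $\int_c^d s_il_i\,dt$.

If $R>0$, choose a point of $y([c,d])$ that minimizes the lower semicontinuous function $L(\cdot,0)$ on this set. Insert a rest of duration $R$ at that point. Its cost is at most $\int_c^d\rho L(y,0)\,dt$, and the range of the trajectory is unchanged. ∎

## 4. Main Results

We first show that analytic data have many monotone boxes. The data may depend on the graininess, as they do when (1) is solved for $y^\Delta$.

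**[HA]** For some $\mu_0>0$ there are continuous functions $\Phi,\Lambda$ on $[0,\mu_0]\times[a,b]\times\mathbb R\times U$, with graphs subanalytic in the ambient Euclidean space, such that
$$|\Phi|\le C(1+|y|+|u|),\qquad\Lambda\ge\lambda|u|^2-C .$$
Whenever $\mu(t)\le\mu_0$, we have $F=\Phi(\mu(t),t,y,u)$ and $l=\Lambda(\mu(t),t,y,u)$.

The graphs are subanalytic if, for example, $U$ is closed and semialgebraic and $\Phi,\Lambda$ are real-analytic near their domain.

**Lemma 4.1.** ***(Monotone boxes for subanalytic data)*** *Assume [HF], [HL] and [HA]. There is a set $\Gamma\subset\mathbb R^2$, depending only on $\Phi$, $\Lambda$ and $U$, with the following properties.*

*(a) $\Gamma$ is a countable union of points, vertical intervals and graphs of analytic functions $\gamma_j$ on open intervals $I_j$.*

*(b) If $t\in\mathrm{RD}\setminus\{a\}$, $(t,y)\notin\Gamma$ and $L$ is not convex at $(t,y,v)$, then $(t,y,v)$ lies in a monotone box.*

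*If $\Phi$ and $\Lambda$ do not depend on $t$, one can take $\Gamma=\mathbb R\times N$ with $N$ countable.*

**Proof:** Write $x=(t,y)$.

*Step 1: supporting lines.* Fix $n$ and let $X_n=(a,b)\times(-n,n)$. For $x\in X_n$ and $|q|\le n$, let $E(x,q)$ be the set of minimizers of $\Lambda(0,x,\cdot)-q\Phi(0,x,\cdot)$ on $U$. Comparison with one fixed control shows that these sets lie in a common ball. They are therefore nonempty and compact, and they form a definable family.

Let $\alpha(x,q)$ and $\beta(x,q)$ be the minimum and maximum of $\Phi(0,x,\cdot)$ on $E(x,q)$. Adding the two minimality inequalities gives $\beta(x,q)\le\alpha(x,q')$ for $q<q'$. So for each $x$ the set $\{q:\alpha<\beta\}$ is countable, and hence finite.

By cell decomposition, $X_n$ is the union of a definable set with empty interior and finitely many open cells $\mathcal C$ with the following property. Over $\mathcal C$, the set $\{\alpha<\beta\}$ consists of finitely many graphs of analytic functions $q(x)$. For each of them there are continuous selections $e^\pm(x)\in E(x,q(x))$ with
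$$\Phi(0,x,e^-(x))=\alpha(x,q(x)),\qquad\Phi(0,x,e^+(x))=\beta(x,q(x)).$$
Put the set with empty interior into $\Gamma$.

*Step 2: small positive graininess.* Fix $\mathcal C$ and a branch $q$. Cover $\mathcal C$ by countably many open rectangles $\mathcal R=I'\times B'$ with closure in $\mathcal C$. For one such rectangle, fix $y_1\in B'$, let $\Pi$ be the projection onto $\overline{B'}$, and set
$$Q(t,y)=\int_{y_1}^yq(t,\Pi s)\,ds .$$
Here $y\in\mathbb R$, and $t$ ranges over a sufficiently small neighborhood of $\overline{I'}$.

For $y\in\overline{B'}$, the function $Q$ is the restriction of an analytic function. On either side of $B'$ it is affine in $y$ with coefficients analytic in $t$. Thus $Q$ is definable and $C^1$, with $Q_y$ bounded and $Q_t=O(1+|y|)$.

Choose a small $\mu_1\in(0,\mu_0]$. For $0\le\mu\le\mu_1$ and $x\in\mathcal R$, put
$$w(\mu,x)=\min_{u\in U}\Big[\Lambda-\int_0^1(Q_t+\Phi Q_y)(t+s\mu,\,y+s\mu\Phi)\,ds\Big], \tag{8}$$
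where $\Phi$ and $\Lambda$ are evaluated at $(\mu,x,u)$. The integral is continuous and is $O(1+|u|)$ uniformly in $(\mu,x)$. It equals $[Q(t+\mu,y+\mu\Phi)-Q(t,y)]/\mu$ for $\mu>0$, and $Q_t+q\Phi$ for $\mu=0$.

Hence all minimizers lie in one ball, and $w$ is continuous and definable. Choose a definable minimizer $e(\mu,x)$. For $\mu=0$, both $e^-(x)$ and $e^+(x)$ are minimizers.

Decompose $\mathcal R\times(0,\mu_1)$ into cells, with $\mu$ as the last coordinate. We arrange that on each open cell $w$ and $e$ are analytic and $w_y$ is positive, negative or identically zero. Over each open cell $\mathcal C'$ of the induced decomposition of $\mathcal R$, the lowest cell is
$$\{(x,\mu):x\in\mathcal C',\ 0<\mu<\psi(x)\}, \tag{9}$$
with $\psi$ continuous and positive. Put the cells of $\mathcal R$ that are not open into $\Gamma$. Doing this for all $n$, $\mathcal C$, $q$ and $\mathcal R$ gives (a).

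*Step 3: the box.* Let $(x_0,v_0)$ be a triple as in (b). By Lemma 2.2, $\alpha(x_0,q_0)<v_0<\beta(x_0,q_0)$ for some slope $q_0$. Take $n\ge|q_0|$ with $x_0\in X_n$. Since $x_0\notin\Gamma$, we have $q_0=q(x_0)$ for a branch from Step 1, and $x_0$ lies in a corresponding cell $\mathcal C'$. Choose
$$\alpha(x_0,q_0)<v^-<v_0<v^+<\beta(x_0,q_0).$$
Take a rectangle $I\times B\subset\mathcal C'$ around $x_0$ so small that, on it,
$$|I|<\psi(x),\qquad\Phi(0,x,e^-(x))\le v^-,\qquad\Phi(0,x,e^+(x))\ge v^+ .$$
For $t\in I_*$ we have $\mu(t)<|I|$. Set $u^\pm(t,y)=e^\pm(t,y)$ if $\mu(t)=0$, and $u^\pm(t,y)=e(\mu(t),t,y)$ otherwise. These maps are bounded, measurable in $t$ and continuous in $y$. They satisfy (M1) and (M3), with $W(t,y)=w(\mu(t),t,y)$.

The derivative $w_y$ has one sign on (9). So the functions $w(\mu,t,\cdot)$, for $t\in I$ and $0<\mu<|I|$, are monotone on $B$ in a common direction. By continuity this remains true at $\mu=0$, which proves (M2).

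In the autonomous case, carry out the construction with $x=y$ and with $Q$ independent of $t$. Each exceptional definable set is then a finite subset of $\mathbb R$. ∎

For the converse results, consider the problem
$$\mathcal L[y]=\int\big(g(y)+h(y^\Delta)\big)\,\Delta t\to\inf,\qquad y(a)=\xi,\quad y(b)=\eta . \tag{10}$$
We assume that $g:\mathbb R\to[0,\infty)$ and $h:\mathbb R\to(-\infty,\infty]$ are lower semicontinuous, that $h\not\equiv\infty$, and that $h(v)\ge\lambda v^2-C$. This is Problem (P) with $F=u$ and $U=\mathbb R$. Control constraints are expressed by infinite values of $h$.

Subtracting an affine function from $h$ changes $\mathcal L$ by a constant. So if $h^{**}(v)<h(v)$, Lemma 2.2 lets us assume that
$$h\ge0,\qquad Z=\{h=0\}\text{ is compact},\qquad\alpha:=\min Z<v<\beta:=\max Z,\qquad v\notin Z. \tag{11}$$

**Lemma 4.2.** *Let $y$ be absolutely continuous, with $\alpha\le y'\le\beta$ on a measurable set $A\subset\mathrm{RD}$. Then $y$ is a uniform limit of absolutely continuous functions $y_n$ with the same endpoint values, with $y_n^\Delta\in\{\alpha,\beta\}$ on $A$ and $y_n^\Delta=y^\Delta$ off $A$, up to $\Delta$-null sets.*

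**Proof:** Divide $[a,b]$ into $n$ equal intervals. On the part of $A$ in each interval, use the velocity $\alpha$ before a switching time and $\beta$ after it. Choose that time so that the integral of the velocity is unchanged. Then $|y_n-y|\le(\beta-\alpha)(b-a)/n$. ∎

The next lemma extends Bolza's classical example to every time scale of positive measure.

**Lemma 4.3.** ***(Necessity of convexity at rest)*** *If $|\mathbb T|>0$ and $h^{**}(0)<h(0)$, there are $\xi$, $\eta$ and $\varepsilon>0$ such that (10) with $g(y)=\varepsilon y^2$ has a finite infimum that is not attained.*

**Proof:** Assume (11) with $v=0$. Put $\kappa=\min(-\alpha,\beta)$ and $M=\max(-\alpha,\beta)$.

*Step 1.* We show that every minimizer $y$ of finite cost satisfies
$$\kappa\,\big|[c',d']_{\mathbb T}\big|\le|y(c')|+|y(d')|+\int_{[c',d')\cap\mathrm{RS}}|y^\Delta|\,\Delta t\qquad(c'<d'\text{ in }\mathbb T). \tag{12}$$
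First, $y'\ne0$ a.e. on $\mathbb T$. Otherwise Lemma 4.2, applied on $\{y'=0\}\cap\mathrm{RD}$, would lower the cost, because $h(0)>0$.

Let $P(t)=2\varepsilon\int_{[a,t)_{\mathbb T}}y\,\Delta s$. Suppose that for some $p_1<p_2$ both sets
$$\{t\in\mathrm{RD}:y'>\alpha,\ P<p_1\},\qquad\{t\in\mathrm{RD}:y'<\beta,\ P>p_2\}$$
have positive measure. For small $s>0$, choose respective subsets $A_1,A_2$ with
$$\int_{A_1}(y'-\alpha)\,dt=\int_{A_2}(\beta-y')\,dt=s .$$
Change the velocity to $\alpha$ on $A_1$ and to $\beta$ on $A_2$. The new trajectory $y+\varphi$ has the same endpoints, satisfies $|\varphi|\le s$, and has no larger $h$-cost. Integration by parts shows that the $g$-cost changes by
$$-\int P^\sigma\varphi^\Delta\,\Delta t+O(s^2)\le s(p_1-p_2)+O(s^2)<0,$$
which is impossible.

Hence there is $p_0\in\mathbb R$ such that, a.e. on $\mathbb T$, we have $y'\ge\beta$ where $P>p_0$ and $y'\le\alpha$ where $P<p_0$. On $\{P=p_0\}\cap\mathbb T$, Lemma 2.1 gives first $y=0$ a.e. and then $y'=0$ a.e. This set is therefore null, and
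$$\operatorname{sign}(P-p_0)\,y'\ge\kappa\quad\text{a.e. on }\mathbb T .$$

As in the proof of Kato's inequality, put $\chi_n=\tanh(n(P-p_0))$. Then $\chi_n^\Delta$ is a nonnegative multiple of $P^\Delta=2\varepsilon y$, so $\chi_n^\sigma y^\Delta\le(\chi_ny)^\Delta$. Integrating over $[c',d')_{\mathbb T}$ and letting $n\to\infty$ proves (12).

*Step 2.* Put $\theta=\kappa/(20M)$. By the density theorem there are $c<d$ in $\mathbb T$ with $\omega(c,d)\le\theta\delta$, where $\delta=d-c$. Define $\bar y$ by $\bar y(c)=0$, with $\bar y^\Delta=0$ on $[c,d)\cap\mathrm{RD}$ and $\bar y^\Delta=\beta$ elsewhere. Take $\xi=\bar y(a)$ and $\eta=\bar y(b)$. By Lemma 4.2, the infimum is at most $\varepsilon\int\bar y^2\Delta t$.

Suppose that a minimizer $y_\varepsilon$ exists for every $\varepsilon>0$. Then
$$\int y_\varepsilon^2\,\Delta t\le\int\bar y^2\,\Delta t,\qquad\int h(y_\varepsilon^\Delta)\,\Delta t\to0\quad(\varepsilon\to0).$$
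For each $s>0$, lower semicontinuity and coercivity give a constant $C_s$ with $\operatorname{dist}(v,[\alpha,\beta])\le s+C_sh(v)$ for all $v$. Therefore $\operatorname{dist}(y_\varepsilon^\Delta,[\alpha,\beta])\to0$ in $L^1_{\mathbb T}$. Along a subsequence, $y_\varepsilon$ converges uniformly to a Lipschitz function $\hat y$ with slopes in $[\alpha,\beta]$ and endpoint values $\xi,\eta$.

It follows that $\hat y\le\bar y\le0$ on $[a,c]$ and $\hat y\ge\bar y\ge0$ on $[d,b]$. Consequently
$$\int_{[c,d)_{\mathbb T}}\hat y^2\,\Delta t\le\int_{[c,d)_{\mathbb T}}\bar y^2\,\Delta t\le M^2\theta^2\delta^3 .$$
The first and last quarters of $[c,d]$ each meet $\mathbb T$ in measure at least $\delta/8$. They therefore contain points $c',d'\in\mathbb T$ at which $|\hat y|\le3M\theta\delta$. Passing to the limit in (12) gives $\kappa(1/2-\theta)\le7M\theta$. The left side is at least $9\kappa/20$ and the right side is $7\kappa/20$, a contradiction. ∎

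**Lemma 4.4.** ***(Rigidity of gaps)*** *If $|\partial\mathbb T|>0$ and $h$ is not convex, there are $\xi$, $\eta$ and a nonnegative $g\in C^\infty(\mathbb R)$ such that (10) has a finite infimum that is not attained.*

**Proof:** Assume (11). The set $(\alpha,\beta)\setminus Z$ is open and nonempty, so it contains some $v_0\ne0$. After changing the sign of the state if necessary, $0<v_0<\beta$.

Define $\bar y(a)=0$, with $\bar y'=v_0$ a.e. on $\partial\mathbb T$ and $\bar y'=\beta$ on the rest of $[a,b]$. This function is strictly increasing. The gaps of the compact set $K=\bar y(\mathbb T)$ are the intervals
$$G_r=\big(\bar y(r),\bar y(\sigma(r))\big),\qquad|G_r|=\beta\mu(r),\qquad r\in\mathrm{RS}.$$
Choose a smooth $g\ge0$ with zero set $K$, and take $\xi=0$ and $\eta=\bar y(b)$. Lemma 4.2, applied on $\partial\mathbb T\cap\mathrm{RD}$, shows that the infimum is zero.

Suppose that $\mathcal L[z]=0$. Then $z^\Delta\in Z$ and $z\in K$, $\Delta$-a.e. Every nonempty relatively open subset of $[a,b)_{\mathbb T}$ has positive $\Delta$-measure, so $z(\mathbb T)\subset K$.

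For $r\in\mathrm{RS}$ put
$$t_r=\max\{t\in\mathbb T:z(t)\le\bar y(r)\}.$$
Then $t_r<b$, and $z\ge\bar y(\sigma(r))$ at all later points of $\mathbb T$. By continuity, $t_r\in\mathrm{RS}$ and
$$G_r\subset\big(z(t_r),z(\sigma(t_r))\big). \tag{13}$$
Since $z^\Delta\le\beta$, we get $\mu(t_r)\ge\mu(r)$. If these numbers are equal, then (13) is an equality. Note also that $r\mapsto t_r$ is nondecreasing.

We claim that $t_r=r$ for all $r$, with equality in (13). Only finitely many gaps have length above any positive bound, so we can argue by induction on the distinct gap lengths in decreasing order. Assume the claim for gaps longer than $\delta$, and let $\mu(r)=\delta$.

If $\mu(t_r)>\delta$, the induction hypothesis says that the right side of (13) is $G_{t_r}$. This is impossible, because distinct gaps of $K$ are disjoint. So $\mu(t_r)=\delta$ and $z(t_r)=\bar y(r)$. Thus $r\mapsto t_r$ is an injective nondecreasing self-map of the finite set $\{\mu=\delta\}$. It is the identity, which proves the claim.

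Hence $z=\bar y$ at all endpoints of gaps. The closure of these endpoints contains $\partial\mathbb T\setminus\{a,b\}$. By continuity and Lemma 2.1, $z'=v_0\notin Z$ a.e. on $\partial\mathbb T$. This contradicts $|\partial\mathbb T|>0$. ∎

We can now state the main theorems.

**Theorem 4.1.** ***(Existence for Problem (P))*** *Assume [HF] and [HL]. Let $N\subset\mathbb R$ be a null set, and let $\gamma_j$ be countably many locally absolutely continuous functions on open intervals $I_j$. Suppose that for a.e. $t\in\mathbb T$, every triple $(t,y,v)$ at which $L$ is not convex satisfies one of the following conditions.*

*(a) It lies in a monotone box.*

*(b) For some $j$ we have $t\in I_j$, $y-\gamma_j(t)\in N$ and $v\ne\gamma_j'(t)$.*

*(c) The point $t$ lies in an open real interval contained in $\mathbb T$ on which $F$ and $l$ are independent of time and $L$ is convex at rest.*

*Then Problem (P) has an optimal solution.*

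**Proof:** Take the relaxed pair of Lemma 3.1. By Lemma 2.1 applied to each $y-\gamma_j$, the triple $(t,y(t),y'(t))$ satisfies (b) only for a null set of times. So at almost every time when $L$ is not convex at this triple, (a) or (c) holds. By Lemmas 3.3 and 3.4, almost every such time is the left endpoint of arbitrarily short replaceable intervals. Lemma 3.2 completes the proof. ∎

**Remark 4.1.** Theorem 4.1 contains [4, Theorem 4.1]. We read the measurability assumption there as joint measurability, so that the cost is defined. An rd-continuous regressive $p$ on $\mathbb T$ is bounded, and $1+\mu p$ is bounded away from zero. Hence (1) has the form (2) with
$$F=\frac{f(t,y)-p(t)y+m(t)u}{1+\mu(t)p(t)},$$
and [HF] holds. The convexity assumptions of [4] make $L$ convex everywhere, so there is no triple to check. Compactness of $U$ puts the optimal trajectory in $W^{1,2}_{\mathbb T}$.

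**Theorem 4.2.** ***(Existence for subanalytic data)*** *Let $\mathbb T$ be any compact time scale, and assume [HF], [HL] and [HA]. Problem (P) has an optimal solution in each of the following cases.*

*(i) $\Phi$ and $\Lambda$ do not depend on $t$, and*
$$L_0(y,v)=\inf\{\Lambda(0,y,u):u\in U,\ \Phi(0,y,u)=v\}$$
*satisfies $L_0^{**}(y,0)=L_0(y,0)$ for every $y$.*

*(ii) For each arc $\gamma_j$ of Lemma 4.1, $L$ is convex at $(t,\gamma_j(t),\gamma_j'(t))$ for a.e. $t\in I_j\cap\mathbb T$.*

**Proof:** Let $L$ fail to be convex at $(t,y,v)$, with $t\in\mathrm{RD}\setminus\{a\}$. If $(t,y)\notin\Gamma$, condition (a) of Theorem 4.1 holds by Lemma 4.1.

Suppose that $(t,y)\in\Gamma$. In case (i), $y$ belongs to the countable set $N$ of Lemma 4.1, and $v\ne0$. So (b) holds with $\gamma\equiv0$. In case (ii), after discarding a null set of times, $y=\gamma_j(t)$ and $v\ne\gamma_j'(t)$ for some $j$. So (b) holds with $N=\{0\}$. ∎

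For the autonomous system (1) with $m\ne0$ and $U$ an interval, the condition in (i) concerns one control for each state. It asks that $l(y,\cdot)|_U$ agree with its convex envelope at $u=(py-f(y))/m$, whenever this control belongs to $U$.

We turn to the calculus of variations. Call $(\mathbb T,h)$ *solvable* for a class of potentials if (10) has a minimizer for every $g$ in the class and all $\xi,\eta$ for which the infimum is finite.

**Theorem 4.3.** ***(Exact convexity conditions for Problem (10))*** *Let $\mathbb T$ be a compact time scale. Let $h:\mathbb R\to(-\infty,\infty]$ be lower semicontinuous and not identically infinite, with $h(v)\ge\lambda v^2-C$ for some $\lambda>0$.*

*(i) $(\mathbb T,h)$ is solvable for the nonnegative real-analytic potentials if and only if $|\mathbb T|=0$ or $h^{**}(0)=h(0)$. The same condition characterizes solvability for the potentials $\varepsilon y^2$, $\varepsilon>0$.*

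*(ii) $(\mathbb T,h)$ is solvable for the nonnegative $C^\infty$ potentials if and only if one of the following holds:*

- *$|\mathbb T|=0$;*
- *$|\partial\mathbb T|=0$ and $h^{**}(0)=h(0)$;*
- *$h$ is convex.*

*The same condition characterizes solvability for all lower semicontinuous $g:\mathbb R\to[0,\infty)$.*

**Proof:** Necessity follows from Lemmas 4.3 and 4.4. For sufficiency, apply Theorem 4.1 with $L=g+h$. If $|\mathbb T|=0$ or $h$ is convex, there is nothing to check. If $|\partial\mathbb T|=0$ and $h^{**}(0)=h(0)$, condition (c) holds a.e. on $\mathbb T$.

Finally, let $g$ be analytic and $h^{**}(0)=h(0)$. Let $N$ be the countable set of critical points of $g$, or the empty set if $g$ is constant. Suppose that $h^{**}(v)<h(v)$, so that $v\ne0$. If $y\in N$, condition (b) holds with $\gamma\equiv0$.

If $y\notin N$, then $g$ is monotone on an open interval $B\ni y$. Take $v_1<v<v_2$ from Lemma 2.2, and let $q$ be the slope of the minorant. Set $Q(t,y)=qy$, $u^-=v^-=v_1$ and $u^+=v^+=v_2$. Then $W$ equals $g$ plus a constant, so (a) holds. ∎

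In particular, take $U=[0,1]$ and $h(u)=u^2(1-u)^2$ on $U$. This cost is convex at rest. On any Cantor set of positive measure, every feasible problem (10) with analytic $g\ge0$ has a solution, while some feasible problem with smooth $g\ge0$ has none. Thus Theorem 4.2(i) is false for $C^\infty$ data.

**Example 4.1.** ***(Inventory with a set-up charge)*** Let $y^\Delta=u-D(t)$ with $u\in[0,M]$. The demand $D$ is bounded and occurs only at right-scattered times. With positive constants $c_i$, take
$$l=g(y)+c_0\mathbf 1_{\{u>0\}}+c_1u,\qquad g(y)=c_2\max(y,0)+c_3\max(-y,0).$$
On RD, convexity fails exactly for $0<v<M$. Put $q=c_1+c_0/M$, $Q=qy$, $u^-=0$ and $u^+=M$. Then $W=g(y)+qD(t)$, so (a) holds for $y\ne0$. At $y=0$, condition (b) holds. By Theorem 4.1, an optimal policy exists on every compact time scale whenever the closed target is reachable.

**Example 4.2.** Consider
$$y^\Delta+y^\sigma=\sin y+u,\qquad u\in[-2,2],\qquad l=y^2+(u-y+\sin y)^2\big((u^2-1)^2+y^2\big).$$
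The cost is not convex in $u$, and it is not a sum of a state cost and a control cost. Assumption [HA] holds with $\Phi=(\sin y-y+u)/(1+\mu)$.

If $y-\sin y\in[-2,2]$, then $L_0(y,\cdot)$ attains its minimum at $0$. Otherwise $L_0(y,0)=L_0^{**}(y,0)=\infty$. In both cases $L_0$ is convex at rest. Theorem 4.2(i) gives an optimal control on every compact time scale, for every reachable closed target.

## 5. Conclusion

For scalar problems satisfying [HF] and [HL], convexity in the control can be replaced by the local conditions of Theorem 4.1. For autonomous data satisfying [HA], convexity at rest suffices on every compact time scale. For Lagrangians $g(y)+h(y^\Delta)$, the convexity needed for all analytic or all smooth potentials is determined by whether $\mathbb T$ and $\partial\mathbb T$ are null.

Two limitations should be noted. The arcs in Theorem 4.2(ii) come from cell decompositions and are not given by a formula. Also, the restriction to a scalar state is essential in Theorem 4.2(i). Adding a clock variable $x^\Delta=1$ to Bolza's example makes convexity at rest vacuous, and the problem still has no solution.
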